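# Sampling Contingency Tables with Large Margins: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix positive integers $u_1,\ldots,u_m$ and $v_1,\ldots,v_n$ with the same total. A *contingency table* with these margins is an $m\times n$ matrix of nonnegative integers whose $i$th row sums to $u_i$ and whose $j$th column sums to $v_j$. Write $I$ for the set of all such tables. Two tasks arise in the test of independence of Diaconis and Efron [5]:

1) Draw a member of $I$ from a nearly uniform distribution.

2) Estimate the average over $I$ of a given function.

Suppose that $u_i>2n$ and $v_j>2m$ for all $i,j$. Dyer, Kannan and Mount [7] showed that these tasks then take time at most $\alpha$ times a polynomial in the input size and the reciprocal of the error. The factor $\alpha$, defined in Section 2, is bounded when $u_i=\Omega(n^2m)$ and $v_j=\Omega(m^2n)$. We give a short, self-contained proof of this theorem, with the same hypotheses and the same $\alpha$. We also recover its consequence for approximate counting. The separate #P-hardness result of [7] is not treated.

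The original proof combines a spectral gap theorem of Frieze, Kannan and Polson [8], a variance bound for Markov chains, and a series of volume estimates. Chung, Graham and Yau [4] treat large margins through eigenvalue bounds. Kannan and Vempala [9] and Morris [11] round a point supplied by a general sampler for convex bodies, and Morris allows smaller margins than [7]. A recent preprint of OpenAI [12] samples in polynomial time for all margins, using a grid walk analysed by conductance as a subroutine for the large ones. Chen and Liu [3] approach the counting of tables through matroid intersection. These papers reach cases that we do not, by longer arguments or by appeal to the theory of convex body sampling.

Our proof uses no eigenvalues, no isoperimetry and no outside sampling theorem. The real tables form the intersection of an affine space with an orthant. We alternate a Gaussian move into the orthant with a Gaussian move back to the affine space. Every such step is a contraction, by a one-variable calculation, and a single dilation controls all the volumes.

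Several ingredients are borrowed. The scaling of the entries, the rounding, and the plan of softening constraints and then rejecting come from [7]. The walk is the probit regression sampler of Albert and Chib [1]. Its coupling is that of Qin and Hobert [13], and ends with a one-shot step as in [14]; other analyses appear in [2, 10]. A logistic analogue was used in [15] to approximate truncated normal distributions. What we add is a choice of parameters that turns this walk into a polytope sampler with constant acceptance probability, and the resulting proof for tables.

## 2 Preliminaries and Notation

We take $m,n\ge2$, since otherwise there is only one table. Throughout, $u_i>2n$ and $v_j>2m$ for all $i,j$. Put $d=mn$, $N=(m-1)(n-1)$, and
$$\delta=\max_{i,j}\left(\frac{2n}{u_i},\frac{2m}{v_j}\right)<1,\qquad \alpha=\left(\frac{1+\delta}{1-\delta}\right)^N .$$
This is the $\alpha(u,v)$ of [7]. Since the margins are integers, $\log\alpha=O(N\log d)$. If $u_i=\Omega(n^2m)$ and $v_j=\Omega(m^2n)$, then $\delta=O(1/d)$ and $\alpha=O(1)$.

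Matrices are vectors in $\mathbf R^d$, with Euclidean norm $|y|$. Volumes are $N$-dimensional, and the distance between distributions is total variation. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use three elementary facts.

- For $s\ge0$, $\;1-\Phi(s)\le\frac12e^{-s^2/2}$.
- For a standard normal $\gamma$, $\;Ee^{t\gamma}=e^{t^2/2}$.
- Two Gaussians with covariance $\lambda\,\mathrm{Id}$ and means $\Delta$ apart are at distance $2\Phi(\Delta/(2\sqrt\lambda))-1\le\Delta/\sqrt{2\pi\lambda}$.

Like [7], we compute with real numbers. An *operation* is an arithmetic step, a comparison, a uniform draw from $(0,1)$, or an evaluation of floor, square root, $\exp$, $\log$, $\Phi$ or $\Phi^{-1}$. Finite precision is discussed at the end of Section 5.

## 3 Reduction to continuous sampling

We first choose a centre. The matrix $\rho_{ij}=\min(u_i/n,\,v_j/m)$ has row and column sums at most $u_i$ and $v_j$. Let $u_i'$ and $v_j'$ be the shortfalls, and $D$ their common total. Put $z_{ij}=\rho_{ij}+u_i'v_j'/D$, or $z=\rho$ if $D=0$. Then $z$ has margins $u,v$, and
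$$z_{ij}\ge\rho_{ij}\ge2/\delta. \tag{1}$$

Define $x(y)_{ij}=z_{ij}(1+y_{ij})$. The $y$ for which $x(y)$ has margins $u,v$ form an $N$-dimensional linear subspace $H$ of $\mathbf R^d$. The nonnegative real tables correspond to
$$K=\{y\in H:\ y_{ij}\ge-1\text{ for all }i,j\}.$$

**Lemma 1** *Every $y\in K$ has $|y|\le R$, where $R^2=mn(m+n+1)$.*

**Proof** Let $x=x(y)$. Since $y_{ij}\ge-1$ and $z_{ij}\ge\rho_{ij}$,
$$y_{ij}^2\le1+(1+y_{ij})^2\le1+(nx_{ij}/u_i)^2+(mx_{ij}/v_j)^2 .$$
Sum over $i,j$, using $\sum_j(x_{ij}/u_i)^2\le1$ and $\sum_i(x_{ij}/v_j)^2\le1$. □

Next we round. A real matrix $x$ with margins $u,v$ is determined by its partial sums $\sigma_{kl}=\sum_{i\le k,\,j\le l}x_{ij}$, through
$$x_{ij}=\sigma_{ij}-\sigma_{i-1,j}-\sigma_{i,j-1}+\sigma_{i-1,j-1}. \tag{2}$$
The sums with $k\in\{0,m\}$ or $l\in\{0,n\}$ are fixed integers, and the other $N$ are free coordinates. Let $[x]$ be the matrix with partial sums $\lfloor\sigma_{kl}\rfloor$. It has integer entries and margins $u,v$. For $X\in I$, put
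$$F(X)=\{y\in H:\ [x(y)]=X\},\qquad C=\bigcup_{X\in I}F(X).$$

**Lemma 2** *The sets $F(X)$ are disjoint and of equal volume, and $(1-\delta)K\subseteq C\subseteq(1+\delta)K$.*

**Proof** In the free coordinates, the $F(X)$ are disjoint unit cubes. By (2), rounding changes each entry by less than 2, and $2\le\delta z_{ij}$ by (1). If $y\in(1-\delta)K$, then $x(y)_{ij}\ge\delta z_{ij}$, so $[x(y)]$ is nonnegative. If $[x(y)]$ is nonnegative, then $x(y)_{ij}>-\delta z_{ij}$, so $y\in(1+\delta)K$. □

## 4 The Algorithm

Set
$$s=\sqrt{2\log d},\qquad L=Ns,\qquad a=L+s,\qquad\tau=aR,$$
$$\lambda=\frac{\tau^2}{1+\tau^2},\qquad B=\left\lceil(1+\tau^2)\log(30\tau)\right\rceil .$$
As a smooth substitute for the indicator of the dilate $LK$, we use the weight
$$w(y)=e^{-|y|^2/(2\tau^2)}\prod_{i,j}\Phi(a+y_{ij}),\qquad y\in H.$$
Let $Z=\int_Hw$, and let $\nu$ be the distribution with density $w/Z$. Lemma 3 below gives
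$$w\ge\tfrac14\text{ on }LK,\qquad Z\le\tfrac72\operatorname{vol}(LK),\qquad E_\nu|Y|\le14\tau. \tag{3}$$

The algorithm keeps a point $Y\in H$, initially $0$, and proceeds in rounds. Write $\beta=L/(1+\delta)$.

**One round**

I. Advance $Y$ by $B$ steps of the walk described below.

II. Let $X=[x(Y/\beta)]$. If $X$ has a negative entry, reject it. Otherwise accept it with probability $1/(4w(Y))$. In either case $Y$ is unchanged.

If $X$ is nonnegative, then $Y\in\beta C\subseteq LK$ by Lemma 2. So the probability in II is at most 1, by (3).

**The walk**

Let $\Pi$ be the orthogonal projection onto $H$. Draw independent uniform variables $U_{ij}\in(0,1)$ and an independent standard Gaussian vector $\Gamma\in\mathbf R^d$. One step takes $y$ to $y'$, where
$$q_{ij}=y_{ij}-\Phi^{-1}\big(U_{ij}\,\Phi(a+y_{ij})\big),\qquad y'=\Pi\big(\lambda q+\sqrt\lambda\,\Gamma\big). \tag{4}$$

To see that $\nu$ is stationary, consider the density on $H\times[-a,\infty)^d$ proportional to
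$$\exp\left(-\frac{|y|^2}{2\tau^2}-\frac{|q-y|^2}{2}\right).$$
Its $y$-marginal is $\nu$. Given $y$, the $q_{ij}$ are independent $N(y_{ij},1)$ variables conditioned to be at least $-a$. Given $q$, completing the square shows that $y$ is Gaussian on $H$ with mean $\lambda\Pi q$ and covariance $\lambda\,\mathrm{Id}$. The two formulas in (4) sample these two conditional laws in turn, so the step preserves $\nu$.

A step costs $O(d)$ operations. Indeed, $H$ is defined by $m+n-1$ independent equations with $O(d)$ nonzero coefficients in all. The row equations are mutually orthogonal, as are the column equations. Eliminating the larger family from the normal equations for $\Pi$ leaves a system of order at most $\min(m,n)$, which we invert once.

Section 5 proves the one fact needed about convergence (Theorem 2): from any $y\in H$ with $|y|\le\tau$, the walk is within $2^{-k}$ of $\nu$ after $kB$ steps.

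**Theorem 1** *Let $m,n\ge2$, and suppose $u_i>2n$ and $v_j>2m$ for all $i,j$. A round takes $O(N^4(m+n)\log^2d)$ operations, and the following hold.*

*(a) Let $0<\epsilon\le1$. Run $\lceil\log_2(42\alpha/\epsilon)\rceil$ rounds. Output the table of the last round if it is accepted, and otherwise start afresh. The output is within $\epsilon$ of uniform on $I$, and the expected number of runs is at most $21\alpha$.*

*(b) Let $g:I\to\mathbf R$ have mean $\bar g$, and put $g_0=\max g-\min g$. Let $\tilde g$ be the average of $g$ over the tables accepted in one run of $T$ rounds, counted with multiplicity, or $g([z])$ if there are none. Then*
$$E(\tilde g-\bar g)^2\le\frac{560\,\alpha}{T}\,g_0^2 .$$

**Remark** Taking $T=\lceil560\alpha/\epsilon\rceil$ gives the guarantee of [7, Theorem 2], a mean square error of at most $\epsilon g_0^2$. This uses $O(\alpha N^3(m+n)\log^2d/\epsilon)$ steps and no burn-in. The parameters chosen in [7] are $O(N^5(m+n)\log N)$ steps of burn-in and $O(\alpha N^4(m+n)/\epsilon)$ further steps. A step there costs only $O(1)$, but each of the further steps is followed by a trial on all $N$ coordinates.

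**Proof of Theorem 1** The cost follows from $d\le4N$ and $B=O(N^3(m+n)\log^2d)$.

If $Y$ has law $\nu$, then II accepts a given table $X$ with probability $\operatorname{vol}(\beta F(X))/(4Z)$. By Lemma 2 this does not depend on $X$. By Lemma 2 and (3), the total acceptance probability is
$$p=\frac{\operatorname{vol}(\beta C)}{4Z}\ge\frac{\operatorname{vol}(LK)}{4\alpha Z}\ge\frac1{14\alpha}.$$

For $f:I\to[0,1]$, let $\xi_k=f(X)$ if round $k$ accepts $X$, and $\xi_k=0$ if it rejects. Put $\mu=p\bar f\le p$, the value that $E\xi_k$ would have under $\nu$. We have $|Y|\le\tau$ at the start. This also holds after any acceptance, since then $Y\in LK$. Theorem 2 and the Markov property therefore give
$$|E\xi_k-\mu|\le2^{-k},\qquad E\,\xi_k\xi_l\le(\mu+2^{k-l})\,E\xi_k\quad(k<l). \tag{5}$$

(a) Let $k$ be the number of rounds, so that $2^{-k}\le\epsilon p/3$. Let $P(A)$ be the probability that round $k$ accepts a member of $A\subseteq I$. Applying (5) to the indicators of $I$ and $A$ gives
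$$P(I)\ge\frac{2p}3\ge\frac1{21\alpha},\qquad\left|P(A)-P(I)\frac{|A|}{|I|}\right|\le2\cdot2^{-k}\le\epsilon P(I).$$
The output lies in $A$ with probability $P(A)/P(I)$, so (a) follows.

(b) Let $S_f=\xi_1+\cdots+\xi_T$. By (5) and $\xi_k^2\le\xi_k$, we have $ES_f\ge T\mu-1$ and
$$ES_f^2\le\sum_{k=1}^T(\mu+2^{-k})\big(3+2(T-k)\mu\big)\le T^2\mu^2+5T\mu+3 .$$
Hence $E(S_f-T\mu)^2\le7Tp+3$.

We may assume that $g$ has minimum 0 and maximum 1. Since $S_g=\tilde gS_1$,
$$Tp\,(\tilde g-\bar g)=(S_g-Tp\bar g)-\tilde g\,(S_1-Tp).$$
Thus $E(\tilde g-\bar g)^2\le4(7Tp+3)/(Tp)^2$. This is at most $40/(Tp)$ when $Tp\ge1$, and the bound $40/(Tp)$ is trivial when $Tp<1$. Finally, $40/p\le560\alpha$. □

**Lemma 3** *The three bounds in (3) hold.*

**Proof** On $LK$ we have $|y|\le\tau$ and $\Phi(a+y_{ij})\ge\Phi(s)\ge1-1/(2d)$. So $w\ge e^{-1/2}/2>1/4$ there, and $Z\ge\operatorname{vol}(LK)/4$.

For the upper bounds, let $h(y)=\max_{i,j}(-y_{ij})$. The set $\{y\in H:h(y)\le t\}$ is $tK$ for $t\ge0$, and is empty for $t<0$. Keeping just one factor of $w$, we get
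$$w(y)\le\Phi(a-h(y))=\Pr\big(h(y)\le a+\gamma\big),$$
where $\gamma$ is standard normal. Let $r\in\{0,1\}$. By Fubini's theorem, Lemma 1 and the inequality $(a+\gamma)_+\le ae^{\gamma/a}$,
$$\int_H|y|^rw(y)\,dy\le R^r\operatorname{vol}(K)\,E(a+\gamma)_+^{N+r}\le\tau^r a^N\operatorname{vol}(K)\,e^{(N+r)^2/(2a^2)} .$$
Now $a=(N+1)s$. Hence $a^N\le eL^N$, and the last exponent is at most $1/(4\log d)<1/5$. As $e^{6/5}<7/2$, the integral is at most $\frac72\tau^r\operatorname{vol}(LK)$. The case $r=0$ bounds $Z$. The case $r=1$, divided by $Z\ge\operatorname{vol}(LK)/4$, bounds $E_\nu|Y|$. □

**Estimating the number of tables**

**Corollary** *Under the hypotheses of Theorem 1, $|I|$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in a number of operations polynomial in $\alpha,m,n$ and $1/\epsilon$.*

**Proof** Lemma 3 and Theorem 2 apply to any nonzero subspace $H\subseteq\mathbf R^d$, $d\ge4$, for which $K=\{y\in H:y\ge-1\}$ lies in the ball of radius $R$ about 0. Replace II by accepting $Y/L$ with probability $1/(4w(Y))$ when it lies in $K$. The proof of (a), with $p\ge1/14$, then samples any such $K$ within $\eta$ of uniform, at cost polynomial in $d,R$ and $\log(1/\eta)$.

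We now telescope as in [6]. Let $Q\subseteq K$ be a cube in $H$ with centre 0 and circumradius 1, and put $K_t=K\cap(1+1/N)^tQ$. These sets increase from $Q$ to $K$ in $O(N\log(NR))$ stages. Since $K_{t+1}\subseteq(1+1/N)K_t$, each ratio $\operatorname{vol}K_t/\operatorname{vol}K_{t+1}$ is at least $1/e$. Each $K_t$ can be sampled as above: append as new coordinates the $2N$ linear forms defining its cube, scaled to range over $[-1,1]$ on that cube. This adds at most $2N$ to $R^2$.

By Lemma 2, the further ratio $\operatorname{vol}C/\operatorname{vol}((1+\delta)K)$ is at least $1/\alpha$. By Chebyshev's inequality, polynomially many samples estimate all these ratios well enough to give $\operatorname{vol}C$ within $1\pm\epsilon$. Finally, $|I|=\operatorname{vol}C/\operatorname{vol}F(X)$, and $F(X)$ is a parallelepiped whose volume is a known determinant. □

## 5 Bound on the rate of convergence

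**Lemma 4** *For every fixed $U$ and $\Gamma$, the map $y\mapsto y'$ in (4) is $\lambda$-Lipschitz.*

**Proof** The function
$$\psi(b)=\frac{\Phi(b)}{\varphi(b)}=\int_0^\infty e^{bt-t^2/2}\,dt$$
is positive and increasing. Fix an entry, and put $b=a+y_{ij}$ and $G=\Phi^{-1}(U_{ij}\Phi(b))$, so that $G<b$. Differentiating $\log\Phi(G)=\log U_{ij}+\log\Phi(b)$ gives
$$\frac{dG}{db}=\frac{\psi(G)}{\psi(b)}\in(0,1).$$
So $q_{ij}=y_{ij}-G$ is a 1-Lipschitz function of $y_{ij}$ alone. Hence $y\mapsto q$ is 1-Lipschitz, and so is $\Pi$. □

**Theorem 2** *If the walk starts at $y\in H$ with $|y|\le\tau$, then for every integer $k\ge1$ its law after $kB$ steps is within $2^{-k}$ of $\nu$.*

**Proof** Start a second copy at a point $\tilde Y$ with law $\nu$, and drive both copies with the same $U$'s and $\Gamma$'s for $kB$ steps. Condition on everything except the last $\Gamma$. The two final states are then Gaussian on $H$ with covariance $\lambda\,\mathrm{Id}$. By Lemma 4, their means are at most $\lambda^{kB}|y-\tilde Y|$ apart.

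Since $2\pi\lambda\ge1$, the two conditional laws are at distance at most $\lambda^{kB}|y-\tilde Y|$. The second copy is stationary. Averaging and using (3), the distance from $\nu$ is therefore at most $15\tau\lambda^{kB}$. This is at most $2^{-k}$, because $\lambda^B\le e^{-B/(1+\tau^2)}\le1/(30\tau)$. □

**Remark** A run of $t$ steps can be simulated with random bits, up to an error probability $\eta$, at a cost per step polynomial in the input length and $\log(t/\eta)$. Except with probability $\eta/2$, all the uniform draws, including those that generate $\Gamma$, stay $\Omega(\eta/(td))$ away from 0 and 1. Lemma 4 then keeps $|Y|$ polynomial in $d$ and $\log(t/\eta)$. So each step can be evaluated to $b$ bits at cost polynomial in $b$ and the quantities above. By Lemma 4 again, the errors of successive steps at most add.

These errors affect II only if a free partial sum is very close to an integer, or the acceptance draw is very close to its threshold. Given everything before the last $\Gamma$, each free partial sum is Gaussian with standard deviation at least $1/(2L)$. This is because changing that sum alone by 1 moves $Y$ by at most $L$, by (1) and (2). Polynomially many bits therefore make these events have total probability at most $\eta/2$.
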